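\documentclass[reqno,a4paper,10pt]{amsart}
\usepackage{amssymb,mathrsfs,booktabs,fullpage,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ass}{A}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}
\def\R{\mathbb R}\def\E{\mathbb E}\def\PP{\mathbb P}\def\Sp{\mathbb S}
\def\A{\mathscr A}\def\U{\mathcal U}\def\V{\mathcal V}\def\T{\mathcal T}
\def\Lo{\mathcal L}\def\cM{|\mathcal M|}\def\cN{|\mathcal N|}
\def\lin{\mathrm{lin}}\def\Tr{\operatorname{Tr}}\def\de{\mathrm d}

\title{Sharp lazy training bounds for quantum physics informed neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We determine how far a quantum physics-informed neural network trained by
gradient flow can drift from its linearization. For a fixed training problem
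with a fixed kernel, the distance is at most of order $\cM\cN/b$, uniformly in
time, where $\cM,\cN$ are the light-cone sizes and $b$ normalizes the output.
The previous bound, due to Melchor Hernandez and De Palma, is of order
$m^2\cM^5\cN^2b^{-5}\log b$ on $m$ qubits, times a power of the depth. When the
circuit ends with a layer of random rotations that can flip the measured
observables, our rate is squared. At bounded depth this improves
$m^{-1/2}\log m$ to $m^{-1}$. Explicit circuits attain both rates up to
absolute constants, jointly in the width, the light cones, the sample size and
the spectral gap. We also prove lazy training for weakly entangling circuits
whose light cones cover the whole register.
\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
A physics-informed neural network approximates the solution of a partial
differential equation by minimizing the residuals of the equation and of its
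boundary condition. Our model problem is
\begin{equation}\label{pde}
\A u:=-\sum_{i,j=1}^d\partial_{x_j}(a_{ij}\partial_{x_i}u)=f\ \text{ in }B,
\qquad u=g\ \text{ on }\partial B,
\end{equation}
on a bounded Lipschitz domain $B\subset\R^d$. In a quantum physics-informed
neural network (QPINN), the trial function $u(\Theta,x)$ comes from a circuit
with $m$ qubits and $L$ layers. One measures every qubit, adds the expected
outcomes and divides by a normalization $b$. For shallow circuits the natural
size of $b$ is $\sqrt m$, and it decreases with the onset of barren plateaus.

Wide circuits train lazily: they follow their first-order Taylor expansion in
$\Theta$, whose dynamics is governed by the neural tangent kernel (NTK)
\cite{JGH,COB}. For supervised learning this was proved in \cite{ABT} at
constant depth and in \cite{GD,MGPD} at growing depth. Melchor Hernandez and
De Palma \cite[Theorem 3.2]{MD} treated \eqref{pde}. For fixed data and a fixed
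spectral gap of the NTK, their bound on the linearization error is of order
\begin{equation}\label{old}
L^{12}m^2\cM^5\cN^2\,b^{-5}(1+\log b).
\end{equation}
Here $\cM$ is the largest number of outputs that one parameter influences, and
$\cN$ is the largest number of parameters on which one output depends. The
quantity \eqref{old} is small only if $b\gg m^{2/5}$. At bounded depth and
$b\asymp\sqrt m$ it is of order $m^{-1/2}\log m$.

\medskip\noindent\textbf{Our contribution.}
We replace \eqref{old} by optimal bounds. Let $n$ be the number of training
conditions, $R$ the size of the initial residual and $\Lambda$ the smallest
nonzero eigenvalue of the NTK. We call a network \emph{balanced} if some
translation of the parameters preserves their initial law and changes the sign
of $u$. A single final layer of uniformly random rotations achieves this.

\begin{thm}[Lazy training for QPINN -- informal statement]
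Suppose that each qubit contributes at most $c/b$ to $u$ and to $\A u$. Set
\[
h=\frac{4c\sqrt n\,\cM\cN}{b},\qquad
\varepsilon=h\max\Big\{\frac R\Lambda,\sqrt{\frac{n+\log(4/\delta)}{\Lambda}}\Big\}.
\]
If $\varepsilon\le1/20$, then with probability at least $1-\delta$ the loss
converges exponentially to its infimum. At a test point where the NTK has
diagonal entry $\gamma^2$, the linearization error is, uniformly in time, of
order at most
\[
\frac{c\,\cM\cN}{b}\,\frac{R^2}{\Lambda}\Big(1+\gamma\sqrt{\frac n\Lambda}\Big).
\]
For balanced networks it is of order at most $\varepsilon$ times this quantity.
\end{thm}

\begin{thm}[Optimality -- informal statement]
Both error bounds are attained up to absolute constants, and the condition
$hR/\Lambda\lesssim1$ cannot be relaxed. At bounded depth and $b\asymp\sqrt m$,
the worst-case error is of exact order $m^{-1/2}$ in general and $m^{-1}$ for
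balanced networks.
\end{thm}

The precise statements are Theorems \ref{main} and \ref{lower}. They need no
smallness condition on the coefficients $a_{ij}$, and the NTK may be singular.
The upper bounds cover linear equations of any order in strong or variational
form, and they control $u$ and its derivatives inside $B$.

Small light cones are not needed either. If the entangling gates have total
strength $\tau$ along the depth, then $c\,\cM\cN$ can be replaced by
$CL^3e^{C\tau}$ for \eqref{pde}, whatever the connectivity
(Lemma \ref{weak}). This covers circuits with $\cM=m$, for which \eqref{old}
diverges.

Section \ref{sec:pre} fixes the setting. Section \ref{sec:ntk} proves
concentration of the NTK and the main theorem, and Section \ref{sec:pde}
applies it to \eqref{pde}. Section \ref{sec:low} contains the lower bounds.
Section \ref{sec:comp} discusses earlier work and Section \ref{sec:conc}
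concludes. The appendices recall two probabilistic tools and examine the
regularity assumption of \cite{MD}.

\begin{table}[ht]
\caption{Main notation.}
\begin{tabular}{lll}\toprule
Symbol&Description&Introduced in\\\midrule
$\phi$, $u_\phi$, $\U$&a probe, its value on the network, the training outputs&Section \ref{sec:data}\\
$K$, $\Lambda$, $\gamma_\phi$&analytic NTK, its gap, root mean square gradient&Section \ref{sec:ker}\\
$\Delta(\phi)$&linearization error, uniform in time&\eqref{Delta}\\
$[\Phi]$&seminorm controlling three parameter derivatives&\eqref{semi}\\
$h,\beta,\rho,\varepsilon,\kappa_\phi$&scales in the main theorem&\eqref{scales}\\\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:pre}
The symbol $\|\cdot\|$ denotes the Euclidean or the operator norm. Gradients
$\nabla$ and derivatives $\partial_i$ refer to $\Theta$. Constants $C$ and
those implicit in $\asymp$ are absolute, except for dependences shown as
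subscripts.

\subsection{Training data}\label{sec:data}
Fix an integer $r\ge0$. A \emph{probe} is a functional
$\phi(w)=\sum_{|\alpha|\le r}\int_{\overline B}\partial_x^\alpha w\,\de\mu_\alpha$,
where the $\mu_\alpha$ are finite signed measures. We write $\|\phi\|$ for the
sum of their total variations, and $u_\phi(\Theta):=\phi(u(\Theta,\cdot))$.
Given probes $\phi_1,\dots,\phi_n$ and labels $Y\in\R^n$, put
\[
\U:=(u_{\phi_1},\dots,u_{\phi_n})^T,\qquad \U_z:=z\cdot\U\quad(z\in\R^n),\qquad
\Lo(\Theta):=\tfrac12\|\U(\Theta)-Y\|^2 .
\]
The collocation loss for \eqref{pde} has $r=2$. Its probes are
$w\mapsto\A w(x)$ at interior points, with label $f(x)$, and
$w\mapsto w(\hat x)$ at boundary points, with label $g(\hat x)$.

\subsection{Quantum neural networks}
We use the architecture of \cite{GD,MD}. For $\Theta\in\R^{Lm}$ let
$U(\Theta,x)=V_L(x)W_L(\Theta)\cdots V_1(x)W_1(\Theta)$. The unitary $W_\ell$
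applies to each qubit a rotation $e^{-\mathrm i\theta_iG_i}$ with its own
parameter. The unitary $V_\ell(x)$ is a product of one- and two-qubit gates on
disjoint qubits. For an arbitrary $b>0$,
\[
u(\Theta,x):=\frac1b\sum_{k=1}^mu_k(\Theta,x),\qquad
u_k(\Theta,x):=\langle0^m|U^\dagger(\Theta,x)O_kU(\Theta,x)|0^m\rangle ,
\]
where $O_k$ is an observable of qubit $k$. The initial parameter $\Theta_0$ is
random.

\begin{defn}
The network is \emph{balanced} if there is $\Theta^*\in\R^{Lm}$ such that
$u(\Theta+\Theta^*,x)=-u(\Theta,x)$ for all $\Theta,x$, and
$\Theta_0+\Theta^*$ has the same law as $\Theta_0$ modulo $\pi$.
\end{defn}

For instance, suppose that the angles of the last layer are uniform on
$[0,\pi]$, and that its generator on qubit $k$ anticommutes with $O_k$ and
commutes with $V_L(x)$. Shifting these angles by $\pi/2$ sends every $O_k$ to
$-O_k$, so the network is balanced. Such a layer can be appended to any circuit
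with traceless observables. It also enforces the centering $\E u_k=0$ that is
assumed in \cite{MGPD,MD}.

\subsection{Light cones}
Let $\mathcal N_k$ be any set of indices such that $u_k$ depends only on $x$
and $(\theta_i)_{i\in\mathcal N_k}$. Put
\[
\mathcal M_i:=\{k:i\in\mathcal N_k\},\qquad
\cM:=\max_i|\mathcal M_i|,\qquad \cN:=\max_k|\mathcal N_k| .
\]
The minimal such sets are admissible, and so are the extended light cones of
\cite{GD,MD}, which are read off the circuit diagram. For a probe $\phi$ we set
$c_\phi:=\max_k\sup_\Theta|\phi(u_k(\Theta,\cdot))|$.

\subsection{The neural tangent kernel}\label{sec:ker}
Let $J(\Theta)$ be the Jacobian of $\U$. The empirical NTK is $\hat K:=JJ^T$
and the analytic NTK is $K:=\E\hat K(\Theta_0)$. Let $\V\subset\R^n$ be the
span of all the vectors $\partial_i\U(\Theta)$, and let $n_0:=\dim\V\le n$.
The matrices $\hat K$ and $K$ preserve $\V$ and vanish on $\V^\perp$. We regard
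them as operators on $\V$ and call $\Lambda$ the smallest eigenvalue of $K$. We
also write
\[
\|z\|_K^2:=z\cdot Kz,\quad \Sp:=\{z\in\V:\|z\|_K=1\},\quad
\hat\gamma_\phi:=\|\nabla u_\phi(\Theta_0)\|,\quad
\gamma_\phi^2:=\E\hat\gamma_\phi^2 .
\]

\subsection{Linearized model}
The parameters follow $\dot\Theta_t=-\nabla\Lo(\Theta_t)$, with the learning
rate absorbed into $t$. Let
$u^\lin(\Theta,x):=u(\Theta_0,x)+\nabla u(\Theta_0,x)\cdot(\Theta-\Theta_0)$,
and let $\Theta_t^\lin$ be the gradient flow of its loss, started at
$\Theta_0$. We want to bound
\begin{equation}\label{Delta}
\Delta(\phi):=\sup_{t\ge0}\big|u_\phi(\Theta_t)-u^\lin_\phi(\Theta^\lin_t)\big| .
\end{equation}
Two assumptions are in force throughout.

\begin{ass}\label{A1}
$\|O_k\|\le1$, $G_i=G_i^\dagger=G_i^{-1}$, and all gates are of class
$C^r(\overline B)$ in $x$.
\end{ass}
\begin{ass}\label{A2}
The coordinates of $\Theta_0$ are independent, $n_0\ge1$, and $\Lambda>0$.
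\end{ass}

The condition $\Lambda>0$ is automatic for the uniform law on $[0,\pi]^{Lm}$.
Indeed, in that case $z\cdot Kz=0$ forces $J^Tz\equiv0$, that is, $z\perp\V$.

\section{NTK concentration and lazy training for QPINN}\label{sec:ntk}
\subsection{Derivative bounds}
Let $\T$ be the space of real functions of $\Theta$ that are linear
combinations of $1,\cos2\theta_i,\sin2\theta_i$ in each variable $\theta_i$
separately. It is closed under differentiation, and by A\ref{A1} it contains
every $\phi(u_k)$. Restricting $\Phi\in\T$ to one variable at a time gives
\begin{equation}\label{trig}
\|\partial_i\Phi\|_\infty\le2\|\Phi\|_\infty,\qquad
|\Phi(\Theta)-\Phi(\Theta')|\le\sum_j\|\partial_j\Phi\|_\infty\,
\mathbf 1_{\theta_j\ne\theta_j'} .
\end{equation}
Fix a number $\nu>0$ and define the seminorms
\begin{equation}\label{semi}
\|\Phi\|_{(q)}:=\max_{i_1}\sum_{i_2,\dots,i_q}
\|\partial_{i_1}\cdots\partial_{i_q}\Phi\|_\infty,\qquad
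[\Phi]:=\max_{q=1,2,3}\nu^{2-q}\|\Phi\|_{(q)} .
\end{equation}
The norm of a symmetric matrix is at most its largest absolute row sum. Hence,
for all $\Theta,\Theta'$,
\begin{equation}\label{hess}
\|\nabla\Phi(\Theta)\|_\infty\le\frac{[\Phi]}\nu,\qquad
\|\nabla^2\Phi(\Theta)\|\le[\Phi],\qquad
\|\nabla^2\Phi(\Theta)-\nabla^2\Phi(\Theta')\|\le\nu[\Phi]\,\|\Theta-\Theta'\|_\infty .
\end{equation}
The geometry of the circuit enters our proofs only through $[\,\cdot\,]$. We
estimate this seminorm in two ways.

\begin{lem}[Light cones]\label{cones}
With $\nu=2\cN$, every probe satisfies $[u_\phi]\le4c_\phi\cM\cN/b$.
\end{lem}
\begin{proof}
By \eqref{trig}, $\partial_{i_1}\cdots\partial_{i_q}\phi(u_k)$ is bounded by
$2^qc_\phi$. It vanishes unless $k\in\mathcal M_{i_1}$ and
$i_2,\dots,i_q\in\mathcal N_k$. Thus
$\|u_\phi\|_{(q)}\le2^qc_\phi\cM\cN^{q-1}/b$.
\end{proof}

\begin{lem}[Weak entanglers]\label{weak}
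Let $V_\ell(x)=E_\ell\bigotimes_jQ_{\ell j}(x)$. Suppose that the $Q_{\ell j}$
are one-qubit gates whose derivatives up to order $r$ have norm at most $1$.
Suppose that $E_\ell$ is a product of $x$-independent gates on disjoint pairs,
each within distance $\tau_\ell\le2$ of the identity. Put
$\tau:=\sum_\ell\tau_\ell$. Then, with $\nu=L$,
\[
[u_\phi]\le C_r\|\phi\|\,L^{r+1}e^{C_r\tau}/b .
\]
\end{lem}
\begin{proof}
Fix $x$, $|\alpha|\le r$ and $q\le3$, and put $s=q+|\alpha|$. It suffices to
prove
\begin{equation}\label{weakgoal}
b\,\|\partial_x^\alpha u(\cdot,x)\|_{(q)}\le2^sL^{s-1}e^{C_r\tau}.
\end{equation}
Call \emph{slot} $(\ell,j)$ the channel formed by the rotation on qubit $j$ in
layer $\ell$, followed by $Q_{\ell j}$. Each $\theta$-derivative acts on its
own slot, and the Leibniz rule distributes the $x$-derivatives over the slots.
So we must bound a sum over $(\ell_2,j_2),\dots,(\ell_s,j_s)$, with
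$(\ell_1,j_1)$ fixed, of terms $\sup_\Theta|\sum_k\Tr(O_k\varrho)|$. Here
$\varrho$ is the output of the circuit in which these $s$ slots, counted with
multiplicity, are differentiated.

Fix all the slots and follow the operator through the circuit. We split it into
pieces that carry marks on some qubits, and we maintain the following property:
\emph{the partial trace of a piece over any one of its marked qubits is zero.}
Maps acting on other qubits, and undifferentiated slots, preserve the vanishing
of such a partial trace.

A slot on qubit $j$ preserves $\Tr_j$. If it is differentiated $s'\ge1$ times,
its output therefore has $\Tr_j=0$, and the trace norm grows by a factor at
most $2^{s'}$. We put $s'$ marks on $j$.

If a gate $E$ of $E_\ell$ acts on a pair $\{j,j'\}$ that carries a mark, write
\[
E\varrho E^\dagger=\varrho+\varrho'+\varrho'',\qquad
\varrho'':=\tfrac12I_j\otimes\Tr_j(E\varrho E^\dagger-\varrho).
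\]
Then $\Tr_j\varrho'=0$ and $\Tr_{j'}\varrho''=0$. Moreover
$\|\varrho'\|_1\le4\tau_\ell\|\varrho\|_1$ and
$\|\varrho''\|_1\le2\tau_\ell\|\varrho\|_1$. We move the marks of the pair to
$j$ in $\varrho'$ and to $j'$ in $\varrho''$. At most $s$ gates of a layer
carry marks. So $E_\ell$ turns a piece into one \emph{passive} piece, with the
same norm and the same marks, and \emph{active} pieces of total relative norm
at most $\eta_\ell:=(1+6\tau_\ell)^s-1$. In an active piece each mark stays or
passes to the partner qubit.

Group the final pieces by the set $S$ of layers in which they were active. The
group $S$ has total trace norm at most $2^s\prod_{\ell\in S}\eta_\ell$. A piece
with marks on two different qubits has $\Tr(O_k\varrho)=0$ for all $k$. If all
marks lie on one qubit, only that qubit contributes, and by at most
$\|\varrho\|_1$.

Given $S$, the first mark can end on at most $2^{|S|}$ qubits. Each of these
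can be reached by the $i$-th mark from at most $2^{|S|}$ values of $j_i$. Hence
the contributing tuples $(j_2,\dots,j_s)$ lie in a set of size at most
$2^{s|S|}$ that does not depend on $\Theta$. Summing over these tuples, over
$S$ and over $\ell_2,\dots,\ell_s$ gives
$2^sL^{s-1}\prod_\ell(1+2^s\eta_\ell)$. Since $2^s\eta_\ell\le C_r\tau_\ell$,
this proves \eqref{weakgoal}.
\end{proof}

\subsection{Concentration at initialization}
The next estimate does not involve the number of parameters.

\begin{lem}\label{conc}
For $\Phi_1,\Phi_2,\Phi_3\in\T$ put $F:=\nabla\Phi_1+\nabla^2\Phi_2\nabla\Phi_3$,
$Z:=\|F(\Theta_0)\|$ and $\sigma:=[\Phi_1]+2[\Phi_2][\Phi_3]$. Then, for $t>0$
and $q\ge1$,
\[
\PP(|Z-\E Z|>t)\le2e^{-t^2/2\sigma^2},\qquad
\operatorname{Var}Z\le\sigma^2,\qquad \|Z-\E Z\|_{L^q}\le C\sigma\sqrt q .
\]
\end{lem}
\begin{proof}
Let $P_a$ be the matrix with entries $\|\partial_i\partial_j\Phi_a\|_\infty$,
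and let $P'$ have entries $\sum_l\|\partial_i\partial_j\partial_l\Phi_2\|_\infty$.
By the row sum bound, $\|P_a\|\le[\Phi_a]$ and $\|P'\|\le\nu[\Phi_2]$. Put
$\chi_j:=\mathbf 1_{\theta_j\ne\theta'_j}$. By \eqref{trig} and \eqref{hess},
coordinate by coordinate,
\[
|F(\Theta)-F(\Theta')|\le P\chi,\qquad
P:=P_1+P_2P_3+\nu^{-1}[\Phi_3]P',\qquad \|P\|\le\sigma .
\]
Let $v:=F(\Theta)/\|F(\Theta)\|$, with $v:=0$ if $F(\Theta)=0$, and let $|v|$
be the vector of its absolute values. Then
\[
\|F(\Theta)\|-\|F(\Theta')\|\le v\cdot(F(\Theta)-F(\Theta'))\le(P^T|v|)\cdot\chi .
\]
The vector $P^T|v|$ depends only on $\Theta$ and has norm at most $\sigma$.
Theorem \ref{marton} applies.
\end{proof}

Fix $\delta\in(0,1)$. Choose $R>0$ with $\PP(\|\U(\Theta_0)-Y\|>R)\le\delta/2$.
Choose $h\ge\sup_{\|z\|=1}[\U_z]$, for example $h=\sqrt n\max_a[u_{\phi_a}]$.
Set
\begin{equation}\label{scales}
\beta:=\frac h{\sqrt\Lambda},\quad \rho:=\frac R{\sqrt\Lambda},\quad
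\varepsilon:=\beta\max\Big\{\rho,\sqrt{n_0+\log\tfrac4\delta}\Big\},\quad
\kappa_\phi:=[u_\phi]+\beta\gamma_\phi .
\end{equation}
Note that $[\U_z]\le\beta\le\varepsilon$ for $z\in\Sp$.

\begin{thm}[NTK concentration]\label{ntk}
If $\varepsilon\le1/20$, then with probability at least $1-\delta/2$,
\[
(1-10\varepsilon)K\preceq\hat K(\Theta_0)\preceq(1+10\varepsilon)K .
\]
\end{thm}
\begin{proof}
For $z\in\Sp$ let $Z:=\|\nabla\U_z(\Theta_0)\|$, so that $\E Z^2=1$. Lemma
\ref{conc} gives $1-\beta^2\le\E Z\le1$. Since $2.1^2/2>\log9$, it also gives
$\PP(|Z-\E Z|>2.1\varepsilon)\le9^{-n_0}\delta/2$. Outside this event
$|Z-1|\le2.15\varepsilon$, and hence $|Z^2-1|\le5\varepsilon$. Take a union
bound over the net of Lemma \ref{net} for the norm $\|\cdot\|_K$, and apply
that lemma to the form $\hat K(\Theta_0)-K$.
\end{proof}

The motion of the kernel is driven by the trilinear form
$T(\Phi_1,\Phi_2,\Phi_3):=\nabla\Phi_1\cdot\nabla^2\Phi_2\nabla\Phi_3$. On
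functions $\U_z$ with $z\in\Sp$, the bound \eqref{hess} makes it of order
$\beta$. For balanced networks we gain a second factor $\beta$. Write
$|u_\phi|_*:=\kappa_\phi/\beta$.

\begin{lem}\label{cubic}
Suppose the network is balanced and that each of $\Phi_1,\Phi_2,\Phi_3$ has the
form $u_\phi$. Then, for $q\ge1$,
\[
\|T(\Phi_1,\Phi_2,\Phi_3)(\Theta_0)\|_{L^q}\le
C\beta^2\sqrt q\,(1+\beta\sqrt q)\,|\Phi_1|_*|\Phi_2|_*|\Phi_3|_* .
\]
\end{lem}
\begin{proof}
By homogeneity we may assume $|\Phi_a|_*\le1$, so that $[\Phi_a]\le\beta$. Let
$Z_\pm:=\|\nabla\Phi_1\pm\beta^{-1}\nabla^2\Phi_2\nabla\Phi_3\|$, evaluated at
$\Theta_0$. Then $\E Z_\pm\le2$, and Lemma \ref{conc} applies with
$\sigma\le3\beta$. The translation by $\Theta^*$ changes the sign of each
$\Phi_a$, so it exchanges $Z_+$ and $Z_-$. Thus $\E Z_+=\E Z_-$, and
\[
\|Z_+-Z_-\|_{L^{2q}}\le C\beta\sqrt q,\qquad
\|Z_++Z_-\|_{L^{2q}}\le4+C\beta\sqrt q .
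\]
Since $4T=\beta(Z_+-Z_-)(Z_++Z_-)$, the Cauchy--Schwarz inequality concludes.
\end{proof}

\subsection{The main theorem}
\begin{thm}[Lazy training for QPINN]\label{main}
Assume A\ref{A1}, A\ref{A2} and $\varepsilon\le1/20$, and put
$\widetilde\Lambda:=(1-14\varepsilon)\Lambda>\Lambda/4$. There is an event
$\Omega$ of probability at least $1-\delta$ with the following properties.
\begin{enumerate}
\item[(i)] On $\Omega$, for all $t\ge0$,
\[
\Lo(\Theta_t)-\inf\Lo\le\frac{R^2}2e^{-2\widetilde\Lambda t},\qquad
\|\Theta_t-\Theta_0\|\le2\rho,\qquad
\|\Theta_t-\Theta_0\|_\infty\le\frac{hR}{\nu\widetilde\Lambda}.
\]
\item[(ii)] On $\Omega$, simultaneously for all probes $\phi$,
\begin{equation}\label{first}
\Delta(\phi)\le40\rho^2\big([u_\phi]+\beta\hat\gamma_\phi\big).
\end{equation}
Moreover $\|\mathbf 1_\Omega\Delta(\phi)\|_{L^q}\le C_q\,\rho^2\kappa_\phi$ for
every $q\ge1$.
\item[(iii)] If the network is balanced, then for every probe $\phi$ and every
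$q\ge1$,
\begin{equation}\label{second}
\|\mathbf 1_\Omega\Delta(\phi)\|_{L^q}\le C_q\,\varepsilon\,\rho^2\kappa_\phi .
\end{equation}
\end{enumerate}
\end{thm}
\begin{proof}
Let $\Omega$ be the event on which $\|\U(\Theta_0)-Y\|\le R$ and the conclusion
of Theorem \ref{ntk} holds. Pathwise estimates below are made on $\Omega$. A
subscript $t$ on $J$, $\hat K$ or $T$ means evaluation at $\Theta_t$. Let
$\xi_t$ be the orthogonal projection of $\U(\Theta_t)-Y$ onto $\V$. The
component of $\U(\Theta)-Y$ in $\V^\perp$ does not depend on $\Theta$.
Therefore
\[
\dot\Theta_t=-J_t^T\xi_t,\qquad \dot\xi_t=-\hat K_t\xi_t,\qquad
\Lo(\Theta_t)-\inf\Lo\le\tfrac12\|\xi_t\|^2 .
\]

\emph{Step 1: length of the path.} As long as the path has length at most
$2\rho$, \eqref{hess} gives $\|(J_t-J_0)^Tz\|\le2\rho\beta\le2\varepsilon$ for
$z\in\Sp$. With Theorem \ref{ntk} this yields
\begin{equation}\label{sandwich}
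(1-14\varepsilon)K\preceq\hat K_t\preceq2K .
\end{equation}
If $\xi_0=0$ nothing moves. Otherwise, during this time,
\[
-\frac{\de}{\de t}\|\xi_t\|=\frac{\|J_t^T\xi_t\|^2}{\|\xi_t\|}
\ge\widetilde\Lambda^{1/2}\|\dot\Theta_t\|\ge\widetilde\Lambda\|\xi_t\| .
\]
So $\|\xi_t\|\le Re^{-\widetilde\Lambda t}$, and the length is at most
$R\widetilde\Lambda^{-1/2}<2\rho$. By continuity these bounds hold for all $t$.
By \eqref{hess}, $\|\dot\Theta_t\|_\infty\le h\|\xi_t\|/\nu$, and (i) follows.
Since $\|\xi_t\|_K\le2\|\dot\Theta_t\|$ by \eqref{sandwich}, we also have
\begin{equation}\label{length}
\int_0^\infty\|\xi_t\|_K\,\de t\le4\rho,\qquad
\nu\|\Theta_t-\Theta_0\|_\infty\le4\varepsilon .
\end{equation}

\emph{Step 2: an identity for the error.} Let $\Phi:=u_\phi$ and
$k_t:=J_t\nabla\Phi(\Theta_t)\in\V$. The time derivatives of $\Phi(\Theta_t)$
and of $u_\phi^\lin(\Theta_t^\lin)$ are $-k_t\cdot\xi_t$ and
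$-k_0\cdot e^{-t\hat K_0}\xi_0$. Duhamel's formula reads
\[
\xi_t-e^{-t\hat K_0}\xi_0=-\int_0^te^{-(t-s)\hat K_0}(\hat K_s-\hat K_0)\xi_s\,\de s .
\]
Integrating once more, with $w_s:=\hat K_0^{-1}(I-e^{-s\hat K_0})k_0$, we get
\[
\Phi(\Theta_t)-u_\phi^\lin(\Theta_t^\lin)
=\int_0^t\big[(\hat K_s-\hat K_0)w_{t-s}-(k_s-k_0)\big]\cdot\xi_s\,\de s .
\]
The matrix $J_0^T\hat K_0^{-1}J_0$ is an orthogonal projection, so
\[
\tfrac12\|w_s\|_K^2\le w_s\cdot\hat K_0w_s\le k_0\cdot\hat K_0^{-1}k_0
\le\hat\gamma_\phi^2 .
\]
Define the drift of the kernel by
\[
\mathsf D(\Phi):=\sup_{t\ge0,\,z\in\Sp}
\big|(\nabla\Phi\cdot\nabla\U_z)(\Theta_t)-(\nabla\Phi\cdot\nabla\U_z)(\Theta_0)\big| .
\]
The identity and \eqref{length} give
\begin{equation}\label{drift}
\Delta(\phi)\le4\rho\Big(\mathsf D(\Phi)
+\sqrt2\,\hat\gamma_\phi\sup_{z\in\Sp}\mathsf D(\U_z)\Big).
\end{equation}

\emph{Step 3: proof of (ii).} By \eqref{hess} and \eqref{sandwich},
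$\mathsf D(\Phi)\le2\rho(\sqrt2[\Phi]+\beta\|\nabla\Phi(\Theta_0)\|)$. In
particular $\mathsf D(\U_z)\le4\sqrt2\rho\beta$ for $z\in\Sp$. Then
\eqref{drift} gives
$\Delta(\phi)\le8\rho^2(\sqrt2[\Phi]+5\beta\hat\gamma_\phi)$, which implies
\eqref{first}. By Lemma \ref{conc},
\begin{equation}\label{gam}
\|\hat\gamma_\phi\|_{L^q}\le\gamma_\phi+C\sqrt q\,[\Phi],
\end{equation}
and the moment bound follows because $\beta\le1$.

\emph{Step 4: proof of (iii).} Since $\dot\Theta_t=-\nabla\U_{\xi_t}(\Theta_t)$,
\begin{equation}\label{hier}
\frac{\de}{\de t}(\nabla\Phi\cdot\nabla\U_z)(\Theta_t)
=-T_t(\U_z,\Phi,\U_{\xi_t})-T_t(\Phi,\U_z,\U_{\xi_t}).
\end{equation}
For $\Psi\in\T$ put $|\Psi|_0:=\|\nabla\Psi(\Theta_0)\|+[\Psi]/\beta$. Then
$|\U_z|_0\le3$ for $z\in\Sp$. By \eqref{hess}, (i) and \eqref{length}, along
the flow $\nabla\Psi$ has norm at most $|\Psi|_0$ and differs from its initial
value by at most $2\varepsilon|\Psi|_0$. Likewise $\nabla^2\Psi$ has norm at
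most $\beta|\Psi|_0$ and differs from its initial value by at most
$4\varepsilon\beta|\Psi|_0$. Hence
\begin{equation}\label{Tmove}
|(T_t-T_0)(\Phi_1,\Phi_2,\Phi_3)|\le8\varepsilon\beta\,|\Phi_1|_0|\Phi_2|_0|\Phi_3|_0 .
\end{equation}
Let
\[
X(\Phi):=\sup_{z,z'\in\Sp}|T_0(\U_z,\Phi,\U_{z'})|
+\sup_{z,z'\in\Sp}|T_0(\Phi,\U_z,\U_{z'})|,\qquad
\overline X:=\sup_{z\in\Sp}X(\U_z).
\]
Integrating \eqref{hier} with the help of \eqref{length} and \eqref{Tmove}
gives $\mathsf D(\Phi)\le4\rho(X(\Phi)+144\varepsilon\beta|\Phi|_0)$. The same
bound holds for each $\U_z$. By \eqref{drift},
\begin{equation}\label{almost}
\Delta(\phi)\le C\rho^2\big(X(\Phi)+|\Phi|_0(\overline X+\varepsilon\beta)\big).
\end{equation}

It remains to take moments. By Lemma \ref{net}, each supremum in $X(\Phi)$ and
$\overline X$ is at most $(4/3)^3$ times a maximum over at most $9^{3n_0}$
deterministic tuples. Put $q':=q+n_0$. The $L^q$ norm of this maximum is at
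most $9^{3n_0/q'}\le9^3$ times the largest $L^{q'}$ norm of its terms. We have
$\beta\sqrt{q'}\le\varepsilon\sqrt q$, and $|\U_z|_*\le2$ on $\Sp$. So Lemma
\ref{cubic} gives, for every $q\ge1$,
\[
\|X(\Phi)\|_{L^q}\le C_q\varepsilon\beta|\Phi|_*,\qquad
\|\overline X\|_{L^q}\le C_q\varepsilon\beta .
\]
By \eqref{gam}, $\||\Phi|_0\|_{L^q}\le C_q|\Phi|_*$. Since
$\beta|\Phi|_*=\kappa_\phi$, the Cauchy--Schwarz inequality turns
\eqref{almost} into \eqref{second}.
\end{proof}

The moment bounds also hold uniformly in space, with no logarithmic loss.

\begin{cor}
In the setting of Theorem \ref{main}, let $r\ge1$. Let $\kappa$ be the supremum
of $\kappa_\phi$ over the probes $\phi_{\alpha,x}(w)=\partial^\alpha w(x)$ with
$|\alpha|\le r$ and $x\in B$. Then
\[
\E\Big[\mathbf 1_\Omega\sup_{t\ge0}
\|u(\Theta_t,\cdot)-u^\lin(\Theta_t^\lin,\cdot)\|_{C^{r-1}(\overline B)}\Big]
\le C_{B,r}\,\rho^2\kappa .
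\]
For balanced networks the right-hand side can be multiplied by $\varepsilon$.
\end{cor}
\begin{proof}
Take $q=d+1$. By the Sobolev embedding $W^{r,q}(B)\subset C^{r-1}(\overline B)$,
the $q$-th power of the supremum is at most
$C_{B,r}\sum_{|\alpha|\le r}\int_B\Delta(\phi_{\alpha,x})^q\,\de x$. Take
expectations on $\Omega$ and apply Theorem \ref{main}.
\end{proof}

\section{The collocation and variational formulations}\label{sec:pde}
Suppose that each gate has $x$-derivatives up to order $r$ of norm at most $1$,
and that at most $D$ gates in the causal past of any $O_k$ depend on $x$. Gates
outside this past cancel in $u_k$, so the Leibniz rule gives
\begin{equation}\label{space}
|\partial_x^\alpha u_k|\le(2D)^{|\alpha|},\qquad|\alpha|\le r .
\end{equation}
Let $|a_{ij}|\le A_0$ and $|\partial_{x_l}a_{ij}|\le A_1$. For the collocation
probes $w\mapsto\A w(x)$ and $w\mapsto w(x)$, \eqref{space} gives
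\[
c_\phi\le c:=\max\{1,\ d^2(2A_1D+4A_0D^2)\}.
\]
The variational loss replaces the interior probes by
$w\mapsto\sum_{i,j}\int_Ba_{ij}\partial_{x_i}w\,\partial_{x_j}v$, with labels
$\int_Bfv$, for test functions $v$ in the unit ball of $H^1_0(B)$. Here $r=1$
and bounded measurable coefficients suffice. By the Cauchy--Schwarz inequality
we may take $c:=\max\{1,2d^{3/2}A_0D\operatorname{vol}(B)^{1/2}\}$. Lemma
\ref{cones} and Theorem \ref{main} now give the following.

\begin{cor}\label{explicit}
In either formulation take $h=4c\sqrt n\,\cM\cN/b$, and suppose
$\varepsilon\le1/20$. With probability at least $1-\delta$, all probes with
$c_\phi\le c$ satisfy
\[
\Delta(\phi)\le160\,\frac{c\,\cM\cN}b\,\frac{R^2}\Lambda
\Big(1+\hat\gamma_\phi\sqrt{\frac n\Lambda}\Big).
\]
For balanced networks, $\|\mathbf 1_\Omega\Delta(\phi)\|_{L^q}$ obeys the same
bound with $C_q\varepsilon$ in place of $160$ and $\gamma_\phi$ in place of
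$\hat\gamma_\phi$.
\end{cor}

One always has $\hat\gamma_\phi\le2c\cM\sqrt{Lm}/b$. So for $b\asymp\sqrt m$
and bounded $L,c,n,R,\Lambda^{-1}$, the two rates are $m^{-1/2}$ and $m^{-1}$.
We next check that the hypotheses can be met for any set of collocation points.

\begin{exa}\label{exa}
Let $\phi_1,\dots,\phi_n$ be linearly independent as distributions on $\R^d$.
This holds for collocation of an elliptic operator at distinct points. For
$z\ne0$, the entire function
$\hat z(\omega):=\sum_az_a\phi_a(e^{\mathrm i\omega\cdot x})$ does not vanish
identically on the unit ball. So there are $n$ frequencies in that ball at
which the values $\hat z(\omega)$ determine $z$. Let $m\ge n$, and assign to
each qubit $k$ one of them, $\omega_k$, using each at least
$\lfloor m/n\rfloor$ times.

Take any $x$-independent circuit as in Lemma \ref{weak} with $\tau\le1/4$.
Append a layer of $\sigma^y$ rotations. Then append a layer of $\sigma^z$
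rotations followed by the gates $e^{-\mathrm i(\omega_k\cdot x)\sigma^z/2}$.
Let $O_k=\sigma^x$ and $b=\sqrt m$, and initialize uniformly. The network is
balanced, and
\[
u_k=\operatorname{Re}\big(\zeta_ke^{\mathrm i(2\vartheta_k+\omega_k\cdot x)}\big),
\]
where $\vartheta_k$ is the last angle on qubit $k$, and
$\zeta_k=\langle\sigma^x_k\rangle+\mathrm i\langle\sigma^y_k\rangle$ is
computed before the last layer.

Each $E_\ell$ moves a Bloch vector by at most $2\tau_\ell$. So all Bloch
vectors have length at least $1/2$, and after the uniform $\sigma^y$ rotation
$\E|\zeta_k|^2\ge1/8$. Keeping only the derivatives in the $\vartheta_k$,
\[
z\cdot Kz\ge\frac1{4m}\sum_k|\hat z(\omega_k)|^2\ge\lambda_0\|z\|^2,
\]
with $\lambda_0>0$ depending only on the probes. For each $a$ the variables
$\phi_a(u_k)$ are bounded and orthogonal, so $R$ can be chosen independently of
$m$ and $L$. By Lemma \ref{weak}, $h$ and $[u_\phi]$ are $O(L^{r+1}/\sqrt m)$,
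and $\gamma_\phi\le\sqrt{Lm}\,[u_\phi]/L$. Hence Theorem \ref{main} applies when
$L^{r+1}\ll\sqrt m$, and the error is $O(L^{3r+3}/m)$ for fixed probes, labels
and $\delta$. Pairing qubits along the successive directions of a hypercube
gives extended light cones with $\cM=m$ already at $L=\log_2m+2$.
\end{exa}

\section{Optimality of the bounds}\label{sec:low}
In this section the light cones are the minimal ones, the initialization is
uniform, $\nu=2\cN$ and $h:=4\sqrt n\,\cM\cN/b$. We take $B=(1,n)$ and
$\A w=-w''$, with collocation points $1,2,\dots,n$. The test probe is
$\phi(w):=\A w(3/2)$.

\begin{thm}\label{lower}
There are absolute constants $c_0,C_0>0$ with the following property. For all
integers $n\ge3$, $M,N,p\ge1$, $s\ge2$ and all $b>0$ there are two networks,
the second one balanced, with $\E u_k=0$, $c_{\phi_a},c_\phi\le1$ and
\[
\cM\asymp M,\qquad\cN\asymp N,\qquad K=\Lambda I_n,\qquad
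\Lambda\asymp\frac{npM^2N}{b^2},\qquad\gamma_\phi^2=\frac{s^2\Lambda}{2n}.
\]
For every $R\ge C_0\sqrt{n\Lambda}$ there are labels such that, with
probability at least $9/10$, $\|\U(\Theta_0)-Y\|\le R$ and the following hold.
\begin{enumerate}
\item[(i)] If $\beta\rho\le c_0$, then $\Delta(\phi)\ge c_0\rho^2\kappa_\phi$ for
the first network and $\Delta(\phi)\ge c_0(\beta\rho)\rho^2\kappa_\phi$ for the
second.
\item[(ii)] If $s=2$ and $\beta\rho\ge C_0$, then $\inf\Lo\ge R^2/32$, while the
loss of the linearized model tends to zero.
\end{enumerate}
\end{thm}

In this range $\varepsilon=\beta\rho=hR/\Lambda$ for $\delta=1/5$, so (i)
matches Theorem \ref{main}(ii) and (iii). Fixing $n,M,N,s,R$ and taking
$b=\sqrt p$ gives circuits of fixed depth with $m$ proportional to $p$. Their
errors are of order $m^{-1/2}$ and $m^{-1}$.

\begin{proof}
\emph{Step 1: cells.} A cell has two source qubits. Each undergoes $N$
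rotations generated by $\sigma^y$, after which
$\langle\sigma^z\rangle$ equals $\cos\omega_1$ and $\cos\omega_2$. Here
$\omega_j$ is twice the sum of the $N$ angles, so $\omega=(\omega_1,\omega_2)$
is uniform modulo $2\pi$. CNOT gates copy each source bit onto $M$ fresh
qubits. In the first network they also write the parity of the two bits onto
$M$ further qubits.

All other parametric gates are generated by $\sigma^z$. They do not affect the
reduced states of the copies, which are diagonal. Given a smooth \emph{profile}
$\psi$ with $|\psi|\le3/4$, each copy finally undergoes
$e^{-\mathrm i\sigma^y\arccos(\psi(x))/2}$ and is measured with $\sigma^z$. The
sources have $O_k=0$. The cell contributes $M\psi(x)F(\omega)/b$ to $u$, where
\[
F=\cos\omega_1+\cos\omega_2+\cos\omega_1\cos\omega_2
\qquad\text{or}\qquad F=\cos\omega_1+\cos\omega_2
\]
in the first and second network, respectively. The second is balanced: shift
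one angle of each source by $\pi/2$.

Let $\varphi_\tau$ be the flow of $\dot\omega=\nabla_\omega F$. Uniformly in
$\omega$,
\[
F(\varphi_\tau\omega)-F(\omega)=\sum_{j=1}^3F_j(\omega)\tau^j+O(\tau^4),\qquad
F_j:=\frac1{j!}(\nabla_\omega F\cdot\nabla_\omega)^jF .
\]
Put $\mu_j:=\E F_j$. In the first network $\mu_1=3/2$ and
$\mu_2=2(\E[\sin^2\omega_1(1+\cos\omega_1)])^2=1/2$. In the second,
$y=\cos\omega_j$ solves $\dot y=1-y^2$. Hence $\mu_1=1$, $\mu_2=0$ and
$\mu_3=\frac13\E[(1-y^2)(6y^2-2)]=-1/12$.

\emph{Step 2: the network.} Using bump functions, we can prescribe the $n+1$
numbers $\phi_a(\psi)$ and $\phi(\psi)$ freely in $[-\frac12,\frac12]$. Let
$z_1=n^{-1/2}(1,\dots,1),z_2,\dots,z_n$ be an orthonormal basis. We place the
following cells side by side.
\begin{center}
\begin{tabular}{llll}\toprule
type&number&$(\phi_a(\psi))_a$&$\phi(\psi)$\\\midrule
strong&$p$&$\sqrt n\,z_1/2$&$0$\\
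weak&$s^2p$&$\sqrt n\,z_1/(2s)$&$1/2$\\
type $j$, for $2\le j\le n$&$2np$&$z_j/2$&$0$\\\bottomrule
\end{tabular}
\end{center}
The squared $\Theta$-gradient of $F(\omega)$ is $4N\|\nabla_\omega F\|^2$.
Summing over cells gives $K=\Lambda I_n$ with $\Lambda=2\mu_1npM^2N/b^2$, and
$\gamma_\phi^2=s^2\Lambda/(2n)$. Since $\E F^2\le\mu_1$, it also gives
$\E\|\U(\Theta_0)\|^2\le n\Lambda$. By Lemma \ref{cones},
$[u_\phi]\le h/\sqrt n\le\beta\gamma_\phi$, so $\kappa_\phi\le2\beta\gamma_\phi$.

Take $Y:=Rz_1/2$. If $C_0$ is large, $\|\U(\Theta_0)\|\le R/4$ with probability
at least $0.95$. On this event $\|\U(\Theta_0)-Y\|\le R$, and
\begin{equation}\label{zeta}
\zeta:=\frac{2b\,z_1\cdot(Y-\U(\Theta_0))}{Mp\sqrt n}\asymp\beta\rho,\qquad
\zeta^2p\asymp\frac{NR^2}\Lambda\ge C_0^2,\qquad
\frac{Msp}{2b}\,\zeta\asymp\rho\gamma_\phi .
\end{equation}

\emph{Step 3: the dynamics.} The functions $\U_{z_j}$ depend on disjoint sets
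of parameters, so their flows decouple. Only the strong and weak cells enter
$\U_{z_1}$ and $u_\phi$. At time $t$ their angles are $\varphi_\tau\omega$ and
$\varphi_{\tau/s}\omega$, where $\omega$ is the initial value and
$\tau=\tau(t)$ is one common scalar. Define
\[
S(\tau):=\frac1p\sum_{\rm strong}\big(F(\varphi_\tau\omega)-F(\omega)\big),\qquad
W(\tau):=\frac1{sp}\sum_{\rm weak}\big(F(\varphi_{\tau/s}\omega)-F(\omega)\big).
\]
The increments of $\U_{z_1}$ and $u_\phi$ are $\frac{Mp\sqrt n}{2b}(S+W)$ and
$\frac{Msp}{2b}W$. Moreover $\tau(0)=0$, and $\dot\tau$ is a fixed positive
multiple of $\zeta-S(\tau)-W(\tau)$. Let $S_j,W_j$ be the Taylor coefficients
of $S,W$ at $0$. The linearized model obeys the same equations with
$S_1\tau$ and $W_1\tau$ in place of $S$ and $W$.

By Chebyshev's inequality, with probability at least $0.95$,
\[
S_j=\mu_j+O(p^{-1/2}),\qquad W_j=s^{1-j}\mu_j+O(p^{-1/2}),\qquad j=1,2,3,
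\]
with absolute constants. By \eqref{zeta}, $p^{-1/2}=O(\zeta/C_0)$. Assume
$\beta\rho\le c_0$ with $c_0$ small. Then $\tau(t)$ converges to the first
positive solution $\tau_*$ of $S+W=\zeta$, and $\tau_*\asymp\zeta$. In the
linearized model $\tau(t)\to\zeta/(S_1+W_1)$. Letting $t\to\infty$, we find
\[
\Delta(\phi)\ge\frac{Msp}{2b}\,
\frac{|S_1W(\tau_*)-W_1S(\tau_*)|}{S_1+W_1}.
\]
The linear terms in the numerator cancel:
\[
S_1W(\tau_*)-W_1S(\tau_*)=\sum_{j=2,3}\mu_1\mu_j(s^{1-j}-1)\tau_*^j
+O\big(\zeta^3/C_0+\zeta^4\big).
\]
For $C_0$ large and $c_0$ small, its modulus is $\asymp\zeta^2$ in the first
network and $\asymp\zeta^3$ in the second. By \eqref{zeta}, $\Delta(\phi)$ is
at least a constant times $\rho\gamma_\phi(\beta\rho)$ in the first case and
$\rho\gamma_\phi(\beta\rho)^2$ in the second. Since
$\kappa_\phi\le2\beta\gamma_\phi$, this proves (i) after decreasing $c_0$.

For $s=2$ we have $|\U_{z_1}|\le9Mp\sqrt n/(2b)\asymp R/(\beta\rho)$ at every
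$\Theta$. This is at most $R/4$ if $\beta\rho\ge C_0$, and then
$\Lo\ge R^2/32$. On the other hand, $\hat K(\Theta_0)$ is diagonal in the basis
$(z_j)$ with almost surely positive entries. This proves (ii).
\end{proof}

\section{Comparison with previous results}\label{sec:comp}
The closest result is \cite[Theorem 3.2]{MD}, with its variational counterpart
\cite[Theorem 4.3]{MD}. It assumes that $K$ is invertible on $\R^n$, that
$2A_1+4A_0\le1$, and that the first two $x$-derivatives of each whole layer
$V_\ell$ have norm at most $1$. Taken literally, the last assumption is
incompatible with the spectral hypothesis of that theorem
(Proposition \ref{vac}). The proof in \cite{MD} uses it only to obtain
\eqref{space} with $D=L$, so we compare the results under that weaker
condition.

We may then take $c=d^2L^2$. In the notation of \cite{MD},
$\Lambda=b_K\lambda^K_{\min}$ and $R=\|Y\|+\sqrt{2n/\delta}$. Let $n\ge2$ and
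$b\ge1$. The spectral hypothesis of \cite{MD} implies
\begin{equation}\label{oldhyp}
\Lambda\ge\frac{170\,nc^2\sqrt{Lm}\,\cM^2\cN}{b^2}\sqrt{\log\frac{2n^2}\delta},
\qquad
\Lambda^2\ge\frac{7000\,n^{3/2}c^3Lm\cM^4\cN R}{b^3},
\end{equation}
and the error bound proved there is at least
\begin{equation}\label{oldbound}
10^4\,n^2R^2c^5L^2m^2\cM^5\cN^2\,\Lambda^{-2}b^{-5}(1+\log b).
\end{equation}
Both $\Lambda$ and $\hat\gamma_\phi^2$ are at most $P:=4c^2Lm\cM^2/b^2$. Using
$\Lambda\ge\Lambda^2/P$, we deduce from \eqref{oldhyp} that
$\Lambda\ge450\,nh^2\log(2n^2/\delta)$ and $\Lambda\ge400\,hR$. So the
hypothesis of \cite{MD} implies $\varepsilon\le1/20$. Next, \eqref{first} is at
most $80\rho^2hP/\Lambda$. The normalization of \cite{MD} satisfies
$b^2\le5c^2m\cM\cN$, so even this crude form of our bound is smaller than
\eqref{oldbound} by a factor of at least $n^{3/2}L\cM(1+\log b)$.

The gain is larger in the regimes of interest. For polylogarithmic $c$ and
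light cones, and bounded $n,R,\gamma_\phi,\Lambda^{-1}$, a polylogarithmic $b$
suffices for a vanishing error, in place of $b\gg m^{2/5}$. At bounded depth,
with $b\asymp\sqrt m$, $R^2\asymp n$ and $\Lambda\le1$, the required width drops
from $n^4/\Lambda^4$ to $n^2/\Lambda^2$. The case $r=0$ is supervised learning.
There Theorem \ref{main} also improves the bound $O(t^2/\sqrt m)$ of
\cite{ABT} and the time-uniform bounds of \cite{GD,MGPD}, on which \cite{MD} is
modelled. All these works rely on small light cones.

Several of our ingredients come from the classical theory. The ratio
$hR/\Lambda$ is a form of the laziness criterion of \cite{COB}. The use of the
spectral norm of the Hessian follows \cite{LZB}, and the path-length argument
in Step 1 is that of \cite{OS}. Time-uniform errors of order
$(\text{width})^{-1/2}$ for classical networks appear in \cite{Lee}. That a
centered third-order kernel slows the drift of the NTK to order
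$1/\text{width}$ was found for classical networks in \cite{HY,DG}. The quantum
analogue of this kernel is studied for random circuits in \cite{Liu}. Lemma
\ref{weak} is in the spirit of Lieb--Robinson bounds \cite{LR}, and splitting
an operator into pieces with a vanishing partial trace is the idea behind the
quantum Wasserstein distance of \cite{DMTL}. Our additions are the
dimension-free concentration bounds for circuits, the polarization argument
that yields \eqref{second}, the extension beyond light cones, and the matching
lower bounds.

\section{Conclusions}\label{sec:conc}
The linearization error of a QPINN is governed by the ratio $\cM\cN/b$. It is
linear in this ratio in general and quadratic for balanced networks, and
neither rate can be improved. Our results concern gradient flow with exact
expectation values and a linear equation. They do not bound the distance from
the solution of the equation, which also depends on the approximation
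properties of the kernel. We have not tried to optimize the factor
$L^{r+1}e^{C_r\tau}$ for weak entanglers. It would be interesting to know how
many measurements per gradient step preserve the rate $m^{-1}$.

\appendix
\section{Probabilistic tools}
The following consequence of Marton's transportation inequality is
\cite[Theorem 8.6]{BLM}, applied to $-F$.

\begin{thm}\label{marton}
Let $\Theta_0$ have independent coordinates. Suppose that the measurable
functions $F$ and $c_j\ge0$ satisfy, for all $\Theta,\Theta'$,
\[
F(\Theta)-F(\Theta')\le\sum_jc_j(\Theta)\mathbf 1_{\theta_j\ne\theta_j'},
\qquad\sum_jc_j(\Theta)^2\le\sigma^2 .
\]
Then $Z=F(\Theta_0)$ satisfies $\E e^{\lambda(Z-\E Z)}\le e^{\lambda^2\sigma^2/2}$
for all $\lambda\in\R$.
\end{thm}

\begin{lem}\label{net}
The unit sphere of an $n_0$-dimensional Euclidean space has a $1/4$-net with at
most $9^{n_0}$ points. The norm of a linear form is at most $4/3$ times its
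largest modulus on the net. The norm of a quadratic form is at most twice its
largest modulus on the net.
\end{lem}
These are \cite[Lemmas 5.2--5.4]{V}. For multilinear forms, one applies the
linear case to each argument in turn.

\section{Layerwise bounds on the encoding}
We explain why Section \ref{sec:pde} bounds the derivatives of single gates
rather than of whole layers. Here the light cones are the extended ones, so
each gate lies in the causal past of at most $\cM$ observables.

\begin{prop}\label{vac}
Let $r=2$. Suppose that $\|\partial_{x_i}V_\ell\|\le1$ and
$\|\partial_{x_i}\partial_{x_j}V_\ell\|\le1$ for all $i,j,\ell$, and that
$2A_1+4A_0\le1$. Then
\[
\|\nabla\A u(\Theta,x)\|^2\le16\,d^4L^4\cM^2\cN/b^2 .
\]
If there is an interior collocation point, the smallest eigenvalue of $K$ on
$\R^n$ therefore violates the first inequality of \eqref{oldhyp}.
\end{prop}
\begin{proof}
For a gate $Q$ of $V_\ell$ put $H_{Q,i}:=\mathrm iQ^\dagger\partial_{x_i}Q$.
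Let $\mathsf w(H)$ be the diameter of the spectrum of a Hermitian $H$. It is
additive over operators on disjoint qubits, and
$\sum_QH_{Q,i}=\mathrm iV_\ell^\dagger\partial_{x_i}V_\ell$. So in each layer
$\sum_Q\mathsf w(H_{Q,i})\le2$ and $\sum_Q\mathsf w(\partial_{x_j}H_{Q,i})\le4$.

Differentiating a gate inserts a commutator, and
$\|[H,\varrho]\|_1\le\mathsf w(H)\|\varrho\|_1$. Let $\sum^{(k)}$ run over the
gates in the causal past of $O_k$, and put
$w_{ki}:=\sum^{(k)}\mathsf w(H_{Q,i})\le2L$. Then
\[
|\partial_{x_i}u_k|\le w_{ki},\qquad
|\partial_{x_i}\partial_{x_j}u_k|\le w_{ki}w_{kj}
+{\textstyle\sum^{(k)}}\mathsf w(\partial_{x_j}H_{Q,i}).
\]
The sums over $k$ of the right-hand sides are at most $2L\cM$ and $8L^2\cM$.
Hence $\sum_k\sup_\Theta|\A u_k(\Theta,x)|\le2d^2L^2\cM$. By \eqref{trig},
$\|\nabla\A u_k\|\le2\cN^{1/2}\sup_\Theta|\A u_k|$, and the bound follows.
Finally, the smallest eigenvalue of $K$ is at most any diagonal entry.
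\end{proof}

\end{document}
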